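# Leapfrogging, Exit, and Time Reversibility in Markov-Perfect Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbring, Campbell, and Yang show that a duopoly game of entry and exit has an essentially unique natural Markov-perfect equilibrium if entry is costly and technologies never regress. We let firms move both up and down a technology ladder, one rung at a time, and ask which finite Markov processes for market conditions preserve uniqueness. Suppose that entry against an incumbent is confined to a finite window. Then the equilibrium is essentially unique for all ladders, payoffs, and discount factors satisfying their other assumptions *if and only if* the process is time reversible within each communicating class and has no negative eigenvalue. Under these conditions, a damped version of their Fake Backward Induction converges to the equilibrium. Without the restriction on entry, no process guarantees uniqueness.

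## 1 Introduction

This paper asks when a duopoly shakeout has only one equilibrium even though the technological lead can change hands indefinitely. We work with the entry and exit game of Abbring, Campbell, and Yang (2026, henceforth ACY). They study *natural* Markov-perfect equilibria, in which a better firm does not exit while a worse one stays (Cabral, 1993). Their uniqueness proof and their algorithm, Fake Backward Induction (FBI), both work down from the best technology, so both require that no firm ever loses ground. We instead allow firms to climb and descend a ladder one rung at a time. We keep the infinite horizon, but suppose that incumbents can be challenged by entrants only during a finite window.

Uniqueness then turns on the law of motion for market conditions, which plays no role in ACY's theorem. Call a finite Markov chain *positively reversible* if it runs through each cycle of states with the same probability in both directions and has no negative eigenvalue. If market conditions are positively reversible, then the natural equilibrium is essentially unique, however patient the firms, however tough their competition, and however small their cost shocks. For *every* other finite chain, some ladder and payoffs generate multiple natural equilibria.

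The argument starts from the observation that, outside the entry window, only a laggard's decisions move its rival's payoff. A laggard that holds on longer lowers the value of leading. Since laggards hope to lead, this in turn lowers the value of holding on. Such negative feedback can support several equilibria if persistence in one state mostly discourages persistence in *another*. However, a laggard becomes a leader by closing the gap and then reopening it. Under positive reversibility, the second half of this journey mirrors the first, and this makes the feedback positive semidefinite.

This property of mirror images is *reflection positivity*, an idea from mathematical physics (Osterwalder and Schrader, 1973; Fröhlich, Israel, Lieb, and Simon, 1978). We combine it with the convexity calculation that Lasry and Lions (2007) use for uniqueness in mean field games. The leader's loss from competition takes the place of their population density. Our converse uses the link between principal minors and sign reversal familiar from Gale and Nikaido (1965).

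Other uniqueness results for such games restrict heterogeneity, the direction of movement, or the strength of strategic interaction. Abbring, Campbell, Tilly, and Yang (2018) assume identical firms. Besanko, Doraszelski, Kryukov, and Satterthwaite (2010) prove uniqueness in a learning-by-doing duopoly when forgetting is either absent or certain, and compute multiple equilibria in between. Blevins and Jeong (2026) obtain contractions in continuous-time games by bounding payoff differences relative to shock dispersion and discount or move rates. Closer in spirit is Gieczewski (2025), whose war of attrition has a unique equilibrium in which each player surrenders once a single evolving state turns sufficiently against it. We allow two technology states and an aggregate state, and our condition is necessary as well as sufficient. Our theorem complements ACY's rather than containing it, because theirs allows entry at all times.

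Section 2 describes the game. Section 3 displays the feedback with two technology types. Section 4 proves uniqueness and gives the algorithm. Section 5 shows that positive reversibility is necessary and that the entry window cannot be dropped. Section 6 concludes. Proofs of the lemmas are in the Appendix.

## 2 The Duopoly Game

At most two firms are active. Each has a type $k\in\mathbb K=\{1,\dots,\check k\}$. We denote its rival's type by $x$, with $x=0$ if it has no rival. The exogenous state is $y=(c,z)$. Firms discount with $\beta\in(0,1)$. Each period has four stages.

1. Active firms' types move independently according to the transition matrix $\Pi$, and the exogenous state is drawn independently of them.
2. Active firms earn $\pi(k,x,y)$.
3. Short-lived potential entrants decide in sequence whether to fill any vacant positions, and a refusal ends the stage. An entrant facing type $x$ pays $\varphi(x,y)$ and receives type 1.
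4. Active firms simultaneously choose between paying $\kappa(y)\ge0$ to continue and exiting forever with payoff zero. They may randomize privately.

Throughout, we maintain all assumptions of ACY's uniqueness theorem except the one that forbids regress.

**Assumption 1 (Maintained Assumptions).**

(a) Profits lie in $[0,\check\pi]$, weakly increase in $k$, and weakly decrease in $x$.

(b) Entry costs are strictly positive and weakly increase in $x$.

(c) The rows of $\Pi$ weakly increase in the sense of first-order stochastic dominance.

(d) The *market condition* $C_t$ is a Markov chain on a finite set $\mathcal C$ with transition matrix $P$. The shocks $Z_t$ are i.i.d. and independent of it.

(e) For all $c$ and $x$, neither $\kappa(c,Z)$ nor $\kappa(c,Z)+\varphi(x,(c,Z))$ has an atom.

Our uniqueness theorem uses two more.

**Assumption 2 (Technology Ladder).** If $\Pi_{kk'}>0$ and $k$ can be reached from $k'$, then $|k-k'|\le1$.

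This holds for every birth-death chain. It also holds for every upper triangular $\Pi$, which is ACY's case. Let $\check v=\beta\check\pi/(1-\beta)$.

**Assumption 3 (Entry Window).** If $c$ can recur, in that $(P^n)_{cc}>0$ for some $n\geq1$, then $\varphi(1,(c,z))>\check v$ for all $z$.

For example, $c$ may record the market's age until some finite date. Entry costs and the evolution of demand before that date are then unrestricted. Exit remains possible forever.

**Definition 1.** The matrix $P$ is *positively reversible* if it has no negative eigenvalue and every cycle $c_1,\dots,c_m$ is *balanced*:
$$P_{c_1c_2}P_{c_2c_3}\cdots P_{c_mc_1}=P_{c_2c_1}P_{c_3c_2}\cdots P_{c_1c_m}.$$

By Kolmogorov's criterion (Kelly, 1979, Theorem 1.7), all cycles are balanced if and only if each communicating class carries positive weights $\nu$ with $\nu_cP_{cc'}=\nu_{c'}P_{c'c}$. (For a class that can be left, first add the probability of leaving to the diagonal.) The restriction of $P$ to the class is then self-adjoint in the $\nu$-weighted inner product. Its eigenvalues are eigenvalues of $P$, so Definition 1 makes it positive semidefinite.

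Positively reversible processes include i.i.d. conditions, birth-death chains that stay put with probability at least one half, and chains that never return to a state they have left, such as ACY's growing market. They also include Tauchen and Hussey's (1991) discretization of a Gaussian autoregression with coefficient $\rho\ge0$, which rescales the rows and columns of the positive semidefinite kernel $\exp(\rho cc'/\sigma^2)$. Placing a finite entry window before any of these preserves the property.

We call a duopolist a *laggard* if $k<x$, *tied* if $k=x$, and a *leader* if $k>x$. As in ACY, an *equilibrium* is a symmetric Markov strategy that admits no profitable one-shot deviation and is natural: whenever a laggard survives with positive probability, its rival survives for sure. The equilibrium is *essentially unique* if all equilibria have the same post-survival values and, for each $c$, their strategies at $(c,Z)$ agree almost surely.

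For a state $s=(k,x,c)$, let $v(s)$ be a firm's value just after the survival stage. Let $w(s)$ be its value just before the entry stage and $\bar\pi(s)$ its profit, both averaged over $Z$. Set $\Pi_{00}=1$ and $Q(s,s')=\Pi_{kk'}\Pi_{xx'}P_{cc'}$. In any equilibrium, $0\le v\le\check v$ and
$$v=\beta Q(\bar\pi+w).\tag{1}$$

The *cutoff strategy* of $v$ consists of the following rules, which are adapted from ACY.

- A laggard survives if and only if $v(k,x,c)>\kappa$. A leader or monopolist survives if and only if $v(k,0,c)>\kappa$.
- Tied firms survive if $v(k,k,c)>\kappa$ and exit if $v(k,0,c)\le\kappa$. Otherwise they mix so that each is indifferent.
- A firm facing $x\geq1$ enters if and only if $v(1,x,c)>\kappa+\varphi(x,y)$. A firm facing an empty market enters if and only if $v(1,r,c)>\kappa+\varphi(0,y)$, where $r\in\{0,1\}$ indicates whether a second firm would follow.

Define
$$F_c(u)=\Pr[\kappa<u],\qquad G_c(u)=\mathbb E(u-\kappa)^+,\qquad F^E_{kc}(u)=\Pr[\kappa+\varphi(k,\cdot)<u],$$
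with costs evaluated at $(c,Z)$. All three functions are continuous, and $G_c$ is convex with derivative $F_c\in[0,1]$. Suppressing $c$, let
$$
Wv(k,x)=\begin{cases}
G(v(k,x))&\text{if }k\le x,\\
G(v(k,0))-F(v(x,k))\,[v(k,0)-v(k,x)]&\text{if }1\le x<k,\\
G(v(k,0))-F^E_k(v(1,k))\,[v(k,0)-v(k,1)]&\text{if }x=0.
\end{cases}\tag{2}
$$
Set $\Psi v=\beta Q(\bar\pi+Wv)$. Let $\mathcal V$ be the set of functions with values in $[0,\check v]$ that weakly increase in $k$ and weakly decrease in $x$.

**Lemma 1.**

(i) *Both $W$ and $\Psi$ map $\mathcal V$ into itself, and $\Psi$ has a fixed point in $\mathcal V$.*

(ii) *The cutoff strategy of any such fixed point $v$ is an equilibrium with values $v$ and $w=Wv$.*

(iii) *Suppose that, at some $c$, an equilibrium has $v(l,x,c)\le v(k,0,c)$ for all $l\le k$ and all $x$. Then its strategy at $(c,Z)$ almost surely equals the cutoff strategy of $v$, and $w=Wv$ at $c$.*

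## 3 Feedback with Two Technology Types

We first illustrate the role of $P$ in a simple case. Suppose that each firm redraws its type from $\{1,2\}$ with equal probabilities every period, and that entry costs are prohibitive. Post-survival values then do not depend on current types. Denote them by $M(c)$ for a monopolist and $v(c)\le M(c)$ for a duopolist. A duopolist leads next period with probability $1/4$, so
$$v=q+\beta Pg(v),\qquad g_c(u)=G_c(u)+\tfrac14\,\mathbb E\big[(M(c)-\kappa)^+\mathbf 1\{\kappa\ge u\}\big],$$
where $q$ is next period's expected discounted profit. The second term of $g_c$ is the prize from outlasting a laggard. It *decreases* in $u$, steeply so if shocks are small.

**Alternating conditions.** Let $\beta=1/2$, let duopoly and monopoly profits equal 1 and 10, and let $\kappa$ be uniform on $[0.9,1.1]$. Then $M=9$, $g(u)=u-1$ for $u>1.1$, and $g(u)=2$ for $u<0.9$. If $C_t$ alternates between two states, both $v=(3/2,3/4)$ and $v=(3/4,3/2)$ are equilibrium values. Today's laggard stays because tomorrow's will leave, and tomorrow's leaves because the next one will stay. Here $P$ has the eigenvalue $-1$.

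**Positively reversible conditions.** Now let $P$ be irreducible and positively reversible, and let $\Delta$ denote the difference between two solutions. The chords of $g_c$ have slopes of at most one, so $\Delta g\,\Delta v\le(\Delta v)^2$. The spectrum of $P$ lies in $[0,1]$. In the $\nu$-weighted inner product, therefore,
$$\|\Delta v\|^2=\beta^2\langle\Delta g,P^2\Delta g\rangle\le\beta^2\langle\Delta g,P\Delta g\rangle=\beta\langle\Delta g,\Delta v\rangle\le\beta\|\Delta v\|^2 .$$
Hence $\Delta v=0$, however steeply $g$ falls.

## 4 Equilibrium Uniqueness and Computation

With persistent types, the feedback passes through excursions of any length. We handle it in three steps. This section imposes Assumptions 1–3 and positive reversibility. Fix a fixed point $v^*\in\mathcal V$ of $\Psi$, and let $w^*=Wv^*$.

**Step 1: Blocks and their reflection.** Number the communicating classes of $\Pi$, and those of $P$, so that every transition between classes raises the number. A *block* collects the duopoly states $(k,x,c)$ for which $c$ lies in a given class and the classes of $k$ and $x$ form a given unordered pair. Leaving a block raises the sum of the three class numbers, and we use this sum to order blocks from first to last. A transition within a block keeps each of $k$, $x$, and $c$ in its class.

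Fix a block $\mathcal B$ whose market conditions can recur, and let $S$ be the restriction of $\beta Q$ to it. By Assumption 2, each class of $\Pi$ is an interval on which $\Pi$ is tridiagonal. It therefore carries positive weights with $\mu_k\Pi_{kk'}=\mu_{k'}\Pi_{k'k}$. We take inner products on $\mathcal B$ and its subsets with the weights $\mu_k\mu_x\nu_c$, normalized to sum to one over $\mathcal B$. Then $S$ is self-adjoint. Its entries are nonnegative and its row sums are at most $\beta$, so $\|S\|\le\beta$.

Split a function on $\mathcal B$ into its laggard, tied, and leader parts, with subscripts $L$, $T$, and $H$. Index the leader state $(h,l,c)$ by its mirror image $(l,h,c)$. Exchanging the firms preserves both $S$ and the weights, so
$$S=\begin{pmatrix}A&B&J\\B^*&A_0&B^*\\J&B&A\end{pmatrix},$$
where $A$, $A_0$, and $J$ are self-adjoint and $B^*$ is the adjoint of $B$.

The operator $J$ describes leapfrogging in a single period. Within a block, this requires firms on adjacent rungs to swap them. So $J$ only links $(l,l+1,c)$ to $(l,l+1,c')$, with weight $\beta\Pi_{l,l+1}\Pi_{l+1,l}P_{cc'}$. Positive reversibility then gives, for every $a$,
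$$0\le\langle a,Ja\rangle\le\beta\|a\|^2.\tag{3}$$

For $s=(k,x,c)\in\mathcal B$, define
$$M(s)=v^*(k,0,c),\qquad q(s)=\beta Q\bar\pi(s)+\beta\sum_{s'\notin\mathcal B}Q(s,s')w^*(s').$$
Assumption 3 gives $w^*(k,0,c)=G_c(M(s))$. Both $\bar\pi$ and $w^*$ are largest at $x=0$, so (1) implies
$$q\ge0\qquad\text{and}\qquad q+SG(M)\le M.\tag{4}$$
Here and below, $F$ and $G$ act state by state.

**Step 2: A sweep of Fake Backward Induction.** With regress, ties no longer act like terminal nodes. We restore that role by *guessing* tied firms' post-survival values $u$ and the payoff $p$ from leapfrogging. Given the guess, a *sweep* solves the following equations in order:
$$
\begin{aligned}
v_L&=q_L+AG(v_L)+BG(u)+Jp,\\
v_H&=q_H+Aw_H+BG(u)+JG(v_L),\quad\text{where } w_H=G(M_H)-F(v_L)(M_H-v_H),\\
v_T&=q_T+B^*\big(G(v_L)+w_H\big)+A_0G(u).
\end{aligned}\tag{5}
$$
The first line is a sup-norm contraction in $v_L$, the second is one in $v_H$, and the third is explicit. The results depend on the guess only through $G(u)$ and $Jp$, and they do so continuously.

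Let $\omega=\check v/(1-\beta)$. Call a guess *admissible* if $-\omega\le u\le M_T$ and $-\omega\le p\le G(M_H)$. The zero guess is admissible.

**Lemma 2.** *A sweep from an admissible guess returns an admissible pair $(v_T,w_H)$. If $\Delta$ denotes the difference between the sweeps from two admissible guesses, then*
$$\langle\Delta G(u),\Delta v_T\rangle+\langle\Delta p,J\Delta w_H\rangle\le\beta\Big(\|\Delta G(u)\|^2+\langle\Delta p,J\Delta p\rangle\Big).\tag{6}$$

Thus a sweep may greatly overcorrect an error, but it reproduces at most a fraction $\beta$ of that error in the same direction.

**Step 3: Induction over blocks.**

**Theorem 1 (Existence and Essential Uniqueness).** *If Assumptions 1–3 hold and $P$ is positively reversible, then an equilibrium exists and is essentially unique.*

*Proof.* Lemma 1 gives existence. Let $(v,w)$ be the values of any equilibrium. Take a class $\Gamma$ of $P$, and suppose that $(v,w)=(v^*,w^*)$ on all later classes. We show that the same holds on $\Gamma$.

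If $\Gamma$ is a single condition that cannot recur, then (1) gives $v=v^*$ on $\Gamma$, and Lemma 1(iii) gives $w=w^*$.

Otherwise, nobody enters against an incumbent in $\Gamma$, so $w(k,0,c)=G_c(v(k,0,c))$ there. Equation (1) for monopolists then defines a contraction, and $v(k,0,c)=v^*(k,0,c)$ on $\Gamma$.

Let $\delta$ be the largest value of $(v(k,x,c)-v(k,0,c))^+$ with $c\in\Gamma$. A duopolist's payoff in the survival stage is at most $(v(k,0,c)+\delta-\kappa)^+$. Hence $w(k,x,c)\le w(k,0,c)+\delta$ on $\Gamma$. This inequality also holds on later classes, where $w=w^*$. Equation (1) yields $\delta\le\beta\delta$, so $\delta=0$. Since $v^*(k,0,c)$ weakly increases in $k$, Lemma 1(iii) gives $w=Wv$ on $\Gamma$.

Now take the blocks over $\Gamma$ from last to first. In the current block, both equilibria satisfy (5) with the same $q$ and $M$, each with its own admissible guess $(u,p)=(v_T,w_H)$. The slope of $G$ lies in $[0,1]$, so $\|\Delta G(u)\|^2\le\langle\Delta G(u),\Delta u\rangle$. Inequality (6) therefore gives
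$$(1-\beta)\big(\|\Delta G(u)\|^2+\langle\Delta p,J\Delta p\rangle\big)\le0 .$$
By (3), $\Delta G(u)=0$ and $J\Delta p=0$. The two sweeps thus coincide, and so do the two equilibria's values on the block.

This completes the induction. Lemma 1(iii) shows that the strategies agree almost surely. ∎

Inequality (6) also makes damped iteration on the guess converge. The update below is a forward-backward step in the sense of Lions and Mercier (1979).

**Algorithm 1 (Damped Fake Backward Induction).** Take the classes of $P$ from last to first. At a condition that cannot recur, apply (1) and (2) once. In any other class, compute the monopoly values by value iteration and then take the blocks from last to first. In each block, start from an admissible $(u_0,p_0)$. For $n=0,1,\dots$, sweep from $(u_n,p_n)$ and define the next guess by
$$
\begin{aligned}
p_{n+1}&=(1-\theta_n)p_n+\theta_nw_H,\\
(1-\theta_n)G(u_{n+1})+\theta_nu_{n+1}&=(1-\theta_n)G(u_n)+\theta_nv_T,
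\end{aligned}
$$
where $\theta_n\in(0,1]$.

The second line is one strictly increasing scalar equation for each tied state. Its solution lies between $u_n$ and $v_T$, so all guesses are admissible.

**Theorem 2 (Convergence).** *Under the hypotheses of Theorem 1, run Algorithm 1 on a block, given the exact monopoly values and the exact values in later blocks. Let*
$$E_n=\|G(u_n)-G(v_T^*)\|^2+\langle p_n-w_H^*,J(p_n-w_H^*)\rangle .$$
*If $\theta_n=1/(1+(1-\beta)n)$, then*
$$E_n\le\frac{4\check v^2}{(1-\beta)^4\,n}\qquad\text{for all }n\geq1,$$
*and the sweeps' values converge to $v^*$ on the block. If every $F_c$ is Lipschitz, any sufficiently small constant step gives geometric convergence.*

*Proof.* Let $\Delta$ compare the $n$th sweep with the equilibrium sweep, and write $\theta=\theta_n$. The difference $u_{n+1}-v_T^*$ has weakly the same sign as $G(u_{n+1})-G(v_T^*)$ and is at least as large in absolute value. So, state by state,
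$$|G(u_{n+1})-G(v_T^*)|\le|(1-\theta)\Delta G(u)+\theta\Delta v_T|.$$
Set $R_n=\|\Delta v_T\|^2+\langle\Delta w_H,J\Delta w_H\rangle$. Admissibility gives $R_n\le4\omega^2$. Expanding the squares and applying (6) yields
$$E_{n+1}\le\big[(1-\theta)^2+2\beta\theta(1-\theta)\big]E_n+\theta^2R_n\le\big(1-(1-\beta)\theta\big)^2E_n+\theta^2R_n.\tag{7}$$

With the stated steps, the first inequality gives $E_1\le4\omega^2$. For $n\ge1$, we have $1-(1-\beta)\theta_n=\theta_n/\theta_{n-1}$, so $E_{n+1}/\theta_n^2\le E_n/\theta_{n-1}^2+4\omega^2$. Hence $E_n\le4\omega^2n\theta_{n-1}^2$, which implies the bound. In particular, $G(u_n)$ and $Jp_n$ converge to their equilibrium counterparts, and so do the sweeps.

If each $F_c$ is Lipschitz, then the sweep is Lipschitz in $(G(u),Jp)$ over admissible guesses. Thus $R_n\le\Lambda E_n$ for some constant $\Lambda$, and (7) shrinks $E_n$ by a fixed factor when $\theta$ is small. ∎

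The bound on the weighted error $E_n$ involves neither the number of states nor the distribution of the shocks. If $\Pi$ is upper triangular, then $J=0$ and each block has either only ties or no ties. With $\theta_n=1$, the calculation in each block then reduces to FBI's value iterations.

## 5 The Necessity of Positive Reversibility

**Theorem 3 (Necessity).** *Suppose that $P$ is not positively reversible. Then some game satisfying Assumptions 1–3 has this $P$, a birth-death ladder with $2|\mathcal C|$ rungs, and two equilibria in which some laggard's exit probabilities differ.*

We first reduce multiplicity to a property of a matrix, and then show that this property detects every failure of Definition 1.

### 5.1 Test Games

Take $N\geq2$ rungs. Let a firm move to each adjacent rung with probability $1/4$ and otherwise stay put. Let $\chi_k$ be the expected next type from $k$, with $\chi_0=0$. Set $\pi(k,x,y)=(k+2N(N-x))/\beta$, so that $\beta Q\bar\pi$ equals
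$$v^0(k,x)=\chi_k+2N(N-\chi_x).$$
Since $\chi_{k+1}-\chi_k\ge1/2$, these numbers are distinct. They lie in $(0,\beta\check\pi)$, strictly increase in $k$, and strictly decrease in $x$.

Choose any survival probabilities $f(k,x,c)\in(0,1)$ that, for each $c$, strictly increase with $v^0(k,x)$. Provisionally give $\kappa(c,Z)$ finitely many positive values, all different from the values of $v^0$, such that $F_c(v^0(k,x))=f(k,x,c)$. We remove these atoms later. Then $G_c$ is piecewise linear, and each $v^0(k,x)$ is interior to a piece of its own. Let $g_s$ be the affine function on the piece for $s=(k,x,c)$.

Also choose an entry probability $\lambda\in[0,\min f)$. In (2), replace $G_c(v(s))$ by $g_s(v(s))$, $F_c(v(s))$ by $f(s)$, and $F^E_{kc}$ by $\lambda\mathbf 1\{k=1\}$. This turns $W$ into an affine map. Its linear part $R$ is nonnegative, with row sums below one. The equation $v=\Psi v$ becomes a linear system. Its unique solution $\hat v$ tends to $v^0$ as $\beta\to0$, uniformly in $\lambda$. The response of $\hat v$ to a shift in $w$ is given by
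$$\Omega=\sum_{n\ge0}(\beta QR)^n\beta Q.$$

The *decision states* are the laggard states and, if $\lambda>0$, the states $(1,1,c)$. A laggard that stays in $s=(l,h,c)$ harms a firm in $s^\dagger=(h,l,c)$. An entrant into $s=(1,1,c)$ harms a firm in $s^\dagger=(1,0,c)$. Define the *feedback matrix* on decision states by
$$\Phi(s,s')=\Omega(s,s'^\dagger).$$

**Lemma 3.** *There is a $\beta_0>0$, independent of $\lambda$, with the following property. If $\beta<\beta_0$ and $\Phi$ has a negative principal minor, then some costs $\kappa$ and $\varphi$ satisfying Assumption 1 give the test game two equilibria whose survival or entry probabilities differ in some decision state. If $\lambda=0$, these costs also satisfy Assumption 3.*

### 5.2 Detecting an Unbalanced Cycle

Let $n=|\mathcal C|$. Given nonnegative diagonal matrices $D_1,\dots,D_{n-1}$, set
$$U_1=V_1=I,\qquad U_{j+1}=PD_jU_j,\qquad V_{j+1}=V_jD_jP.$$
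Let $\Xi$ be the matrix, indexed by pairs $(j,c)$ with $1\le j\le n$, whose $(j,j')$ block is $U_jPV_{j'}$. It tracks market conditions while a technology gap closes and then reopens with the firms' roles reversed. The same survival probabilities $D_j$ apply on the way in and on the way out.

**Lemma 4.** *If $P$ is not positively reversible, then $\Xi$ has a negative principal minor for some $D_1,\dots,D_{n-1}$.*

*Proof of Theorem 3.* By continuity, the matrices in Lemma 4 can be taken to have positive diagonals. Set $D_n=I$, $N=2n$, and $\lambda=0$. Consider the laggard positions $s_j=(n+1-j,\,n+j)$ for $j=1,\dots,n$, along which $v^0$ strictly decreases. Set $f(s_j,c)=\eta^jD_j(c)$, with $\eta>0$ so small that these numbers are below one and strictly decrease in $j$. Extend $f$ to all states so that it strictly increases with $v^0$.

Since $\lambda=0$, no path leads from monopoly back to duopoly. On duopoly states, $R$ multiplies by the laggard's survival probability, both in a laggard state and in its mirror image. Moving from $s_j$ to $s_{j'}^\dagger$ takes at least $j+j'-1$ periods. Exactly one path of types has this length: in every period the firm rises and its rival falls, which has probability $1/16$. This path visits $s_{j-1},\dots,s_1,s_1^\dagger,\dots,s_{j'-1}^\dagger$ on the way. Hence, as $\beta\to0$,
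$$\Phi\big((s_j,c),(s_{j'},c')\big)=\Big(\frac\beta{16}\Big)^{j+j'-1}\eta^{\binom j2+\binom{j'}2}\Big[\Xi\big((j,c),(j',c')\big)+O(\beta)\Big].$$
The prefactor is a positive row factor times a positive column factor, so it does not affect the signs of minors. For small $\beta$, $\Phi$ therefore has a negative principal minor, and Lemma 3 applies. ∎

### 5.3 Perpetual Entry

Replacing firms creates a one-way cycle of its own, because firms can leave from any rung but arrive only at the bottom. No restriction on market conditions repairs this.

**Theorem 4 (Perpetual Entry).** *For every $P$, some game with a three-rung birth-death ladder satisfies Assumptions 1 and 2 and has two equilibria with different entry or exit probabilities.*

*Proof.* It suffices to treat a single market condition. With payoffs that do not depend on $c$, the same two value functions are then fixed points of $\Psi$ for every $P$.

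Take a test game with $N=3$. The minor of $\Phi$ on the decision states $(1,1)$ and $(1,2)$ is the minor of $\Omega$ with those rows and the columns $(1,0)$ and $(2,1)$. We evaluate it at $\lambda=0$.

Expand $\Omega(s,(1,0))$ over paths. Splitting the paths that arrive at $(2,1)$ at their last such arrival shows that they contribute $\Omega(s,(2,1))$ times a constant independent of $s$. Deleting them thus leaves the minor unchanged.

In $R$, only leader states feed into monopoly. On each remaining path, the firm must therefore reach type 3 and return to type 1. This takes at least four periods, and a four-period path first moves to $(2,2)$ or $(2,3)$. Let $\beta^3\gamma_2$ and $\beta^3\gamma_3$ be the total weights of the three-period completions from these two states. Both $\gamma_2$ and $\gamma_3$ are positive. The minor equals
$$\beta^5\det\begin{pmatrix}\gamma_2/16&3/16\\ \gamma_2/8+\gamma_3/16&1/16\end{pmatrix}+O(\beta^6)=-\frac{5\gamma_2+3\gamma_3}{256}\,\beta^5+O(\beta^6).$$
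Fix $\beta<\beta_0$ for which this is negative. It stays negative for small $\lambda>0$, and Lemma 3 applies. ∎

## 6 Conclusion

When firms move on a ladder and entry against incumbents is confined to a finite window, positive reversibility is exactly the property of market conditions that guarantees an essentially unique natural equilibrium. It can be checked from the transition matrix alone, before any payoff is estimated. It then guarantees uniqueness in every counterfactual that keeps that matrix and respects Assumptions 1–3.

Our general counterexamples use impatient firms and specially chosen cost distributions, which in Theorem 3 may vary with market conditions. They show that the guarantee fails, but not how often multiplicity arises at estimated parameters. That quantitative question remains open for markets with seasons, with slow booms and sudden busts, or with continuing entry.

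## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

The stage-game reasoning follows ACY. We suppress $c$ and $y$.

(i) For $x\ge1$, let $r(k,x)=x$ if $x\ge k$ or $v(x,k)>\kappa$, and let $r(k,x)=0$ otherwise. Let $r(k,0)=\mathbf 1\{v(1,k)>\kappa+\varphi(k)\}$. For $v\in\mathcal V$ and $1\le x\le k$, we have $v(k,0)\ge v(k,x)\ge v(x,k)$. So (2) can be written as
$$Wv(k,x)=\mathbb E\big(v(k,r(k,x))-\kappa\big)^+ .$$
Monotonicity of $v$ and $\varphi$ makes $r$ weakly increasing in $x$ and weakly decreasing in $k$. Hence $Wv\in\mathcal V$. Assumptions 1(a) and 1(c) then give $\Psi v\in\mathcal V$. The set $\mathcal V$ is compact and convex and $\Psi$ is continuous, so Brouwer's theorem gives a fixed point.

(ii) Under the cutoff strategy, a laggard or tied firm receives $(v(k,x)-\kappa)^+$. A leader receives $v(k,x)-\kappa$ if the laggard survives and $(v(k,0)-\kappa)^+$ otherwise. After entry against an incumbent, both firms survive. Whenever the laggard survives or entry occurs, $v(k,0)>\kappa$. Expected payoffs thus equal $Wv$, and $v$ satisfies (1).

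The rules of monopolists, tied firms, and entrants are optimal by construction. Consider types $l<h$. If $v(l,h)>\kappa$, then $v(h,l)>\kappa$, and both firms optimally survive. If $v(l,h)\le\kappa$, then the laggard exits and the leader optimally acts as a monopolist. The laggard's exit is optimal if the leader stays. It is also optimal if the leader leaves, because then $v(l,0)\le v(h,0)\le\kappa$. The strategy is therefore a natural equilibrium.

(iii) Let $l<h$. If the laggard survives with positive probability, then the leader survives for sure, so $v(l,h)\ge\kappa$. If $v(l,h)>\kappa$, then also $v(l,0)>\kappa$, and the laggard's survival is strictly dominant. So the laggard almost surely follows the cutoff rule. When it survives, so does the leader, and $v(h,0)\ge v(l,h)>\kappa$. When it exits, the leader acts as a monopolist.

Since $v(k,k)\le v(k,0)$, the survival game between tied firms almost surely has only the stated symmetric equilibrium. Entrants' payoffs then have the form $(v(1,r)-\kappa)^+-\varphi$. Because $\varphi>0$, indifference requires $\kappa+\varphi=v(1,r)$, which has probability zero. So entrants also follow the cutoff rules. The payoff calculation in (ii) now gives $w=Wv$. ∎

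### Proof of Lemma 2

By (4), the contraction in the first line of (5) preserves $v_L\le M_L$. Given this, the second preserves $v_H\le M_H$. So $w_H\le G(M_H)$, and then $v_T\le M_T$. If $v_H\ge-\beta\omega$, then $w_H\ge-\check v-\beta\omega=-\omega$. Since $q$ and $G$ are nonnegative, the second contraction therefore also preserves $v_H\ge-\beta\omega$, and $v_T\ge-\beta\omega$ follows. This proves admissibility.

Mark the second sweep with primes, so that $\Delta v_L=v_L-v_L'$. Write $a=\Delta G(v_L)$ and $b=\Delta G(u)$. Then
$$\Delta v_L=Aa+Bb+J\Delta p,\qquad\Delta v_H=A\Delta w_H+Bb+Ja,\qquad\Delta v_T=B^*(a+\Delta w_H)+A_0b .$$
The leader's losses from competition, $m=M_H-v_H$ and $m'=M_H-v_H'$, are nonnegative. We have $\Delta v_H=m'-m$ and $\Delta w_H=F(v_L')m'-F(v_L)m$. State by state,
$$
\begin{aligned}
a\,\Delta v_H-\Delta w_H\,\Delta v_L={}&m\big[G(v_L')-G(v_L)-F(v_L)(v_L'-v_L)\big]\\
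&+m'\big[G(v_L)-G(v_L')-F(v_L')(v_L-v_L')\big].
\end{aligned}
$$
Convexity of $G$ makes this nonnegative. When we take its weighted sum over laggard states, the terms in $A$ cancel by self-adjointness. This leaves
$$\langle\Delta w_H,Bb+J\Delta p\rangle\le\langle a,Bb+Ja\rangle .$$
The left-hand side of (6) equals $\langle\Delta w_H,Bb+J\Delta p\rangle+\langle a,Bb\rangle+\langle b,A_0b\rangle$. It is therefore at most
$$2\langle a,Bb\rangle+\langle a,Ja\rangle+\langle b,A_0b\rangle .$$

Add $2(\langle a,\Delta v_L\rangle-\|a\|^2)$, which is nonnegative because the slope of $G$ lies in $[0,1]$. With $e=(a,b,a)$, the result is
$$\langle e,Se\rangle-2\|a\|^2+2\langle a,J\Delta p\rangle-\langle a,Ja\rangle .$$
Now $\langle e,Se\rangle\le\beta(2\|a\|^2+\|b\|^2)$, and (3) gives
$$2\langle a,J\Delta p\rangle-\langle a,Ja\rangle\le\beta\langle\Delta p,J\Delta p\rangle+(\beta^{-1}-1)\langle a,Ja\rangle\le\beta\langle\Delta p,J\Delta p\rangle+(1-\beta)\|a\|^2 .$$
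The left-hand side of (6) is thus at most its right-hand side minus $(1-\beta)\|a\|^2$. ∎

### Proof of Lemma 3

Choose $\beta_0$ so that, for $\beta<\beta_0$, the function $\hat v$ lies in $(0,\check v)$, is strictly monotone in both types, and has each $\hat v(s)$ interior to the piece of $g_s$.

A real matrix with a negative determinant has a negative eigenvalue $-\gamma$. Restricting an eigenvector to its support gives a set $\Sigma$ of decision states and a vector $\xi$ with no zero entries such that $\Phi_{\Sigma\Sigma}\,\xi=-\gamma\xi$. For $s=(l,h,c)\in\Sigma$, possibly with $l=h=1$, let
$$\zeta_s=\frac{\xi_s}{\hat v(h,0,c)-\hat v(h,l,c)} .$$
The denominator is positive. Set $\zeta_s=0$ outside $\Sigma$.

*Two value functions.* Perturb the linear system by a small $\varepsilon$ of either sign. For each laggard state $s\in\Sigma$, add $\varepsilon\zeta_s$ to $f(s)$ and $\varepsilon\zeta_s(u-\hat v(s))$ to $g_s(u)$. For each $s=(1,1,c)\in\Sigma$, add $\varepsilon\zeta_s$ to the entry probability at $c$. Evaluated at $\hat v$, these changes lower $w(s^\dagger)$ by $\varepsilon\xi_s$ for $s\in\Sigma$ and leave the rest of $w$ unchanged. The perturbed solution $v^\varepsilon$ therefore satisfies
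$$v^\varepsilon(s)-\hat v(s)=-\varepsilon(\Phi_{\Sigma\Sigma}\,\xi)_s+O(\varepsilon^2)=\varepsilon\gamma\xi_s+O(\varepsilon^2),\qquad s\in\Sigma.\tag{8}$$
So $v^\varepsilon(s)-\hat v(s)$ has the sign of $\varepsilon\zeta_s$. Fix a small $\varepsilon>0$. Both $v^\varepsilon$ and $v^{-\varepsilon}$ lie in $\mathcal V$. We now find a single specification of costs that supports both.

*Continuation costs.* Let $\tilde G_c$ be the maximum of $G_c$ and the functions
$$u\mapsto g_s(u)+\varepsilon|\zeta_s|\,|u-\hat v(s)|$$
for the laggard states $s\in\Sigma$ with condition $c$. For small $\varepsilon$, these added functions have slopes in $(0,1)$ and are negative at zero. So $\tilde G_c$ is convex and piecewise linear, vanishes up to some positive argument, and eventually has slope one. It therefore equals $\mathbb E(u-\tilde\kappa)^+$ for a positive, finitely valued cost $\tilde\kappa$.

Near $\hat v(s)$, the function $g_s$ strictly exceeds the affine extensions of all other pieces of $G_c$. Hence, on a neighborhood of $\hat v(s)$ that does not shrink with $\varepsilon$, $\tilde G_c$ equals the added function for $s$ if there is one, and $g_s$ otherwise. By (8), the level and slope of $\tilde G_c$ at $v^{\pm\varepsilon}(s)$ are exactly those used in the corresponding perturbed system.

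*Entry costs.* Let $s=(1,1,c)$. The event $\tilde\kappa<\hat v(s)$ has probability $f(s)>\lambda$. On it, $\hat v(s)-\tilde\kappa>2\delta$ for some $\delta>0$ independent of $c$ and of small $\varepsilon$. Set $\varphi(0,y)=\delta$ always. Within the event, set $\varphi(1,y)=\delta$ on a part with probability $\lambda-\varepsilon|\zeta_s|$, and set $\varphi(1,y)=\hat v(s)-\tilde\kappa$ on a disjoint part with probability $2\varepsilon|\zeta_s|$. Set all other entry costs to $\check v+1$.

These costs weakly increase in the rival's type. By (8), the probability of entry against a type 1 firm at $v^{\pm\varepsilon}$ is $\lambda\pm\varepsilon\zeta_s$, as required. If $\lambda=0$, then $\zeta_s=0$ and Assumption 3 holds.

*Removing the atoms.* Keep these entry costs, and let $\kappa$ equal $\tilde\kappa$ plus a small, independent, centered uniform noise. None of the relevant values of $v^{\pm\varepsilon}$ sits at an atom, so sufficiently small noise leaves $G$, $F$, and $F^E$ unchanged at those values. Assumption 1 now holds, and both $v^\varepsilon$ and $v^{-\varepsilon}$ are fixed points of $\Psi$. Lemma 1(ii) gives two equilibria, whose choice probabilities in $s\in\Sigma$ differ by $2\varepsilon|\zeta_s|$. ∎

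### Proof of Lemma 4

Suppose that all principal minors of $\Xi$ are nonnegative for all $D_1,\dots,D_{n-1}$. We show that $P$ is positively reversible.

The first block of $\Xi$ is $P$. Expanding $\det(P+\gamma I)$ in principal minors shows that it is positive for $\gamma>0$. So $P$ has no negative eigenvalue.

Now suppose that some cycle is unbalanced, and take a shortest one. Its states are distinct, since otherwise it would split into two shorter cycles. Label them $1,\dots,m$, where $3\le m\le n$, so that
$$P_{12}P_{23}\cdots P_{m1}>P_{21}P_{32}\cdots P_{1m}.\tag{9}$$
We use only these states and only matrices $D_j$ supported on them. We may therefore replace $P$ by its principal submatrix on these states.

With every $D_j=I$, the principal minor on the indices $(1,c)$ and $(m,c)$ is $P_{cc}(P^{2m-1})_{cc}-((P^m)_{cc})^2$. By (9), $(P^m)_{cc}>0$. Hence $P_{cc}>0$ for every $c$.

We will twice use the following fact about nonnegative numbers:
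$$(\alpha d-\alpha')(\gamma d-\gamma')\ge0\ \text{ for all }d>0\quad\Longrightarrow\quad\alpha\gamma'=\alpha'\gamma.\tag{10}$$
Indeed, if $\alpha\gamma'>\alpha'\gamma$, then any $d$ strictly between $\alpha'/\alpha$ and $\gamma'/\gamma\le\infty$ makes the product negative. The opposite case is symmetric.

**Case 1: $m\ge4$.** The cycle has no chords. To see this, suppose that $P_{ij}>0$ for distinct states that are not neighbors on it. The shorter cycle $j,j+1,\dots,i$ has positive probability and is balanced, so $P_{ji}>0$. The shorter cycle $i,i+1,\dots,j$ is also balanced. Multiplying the two balance equations and cancelling $P_{ij}P_{ji}$ contradicts (9).

Let $D_1$ put weight one on states 1 and 3. Let $D_2$ put weight $d$ on state 1 and weight one on state 3. For $3\le j\le m-2$, let $D_j$ put weight one on states 1 and $j+1$. All other weights are zero.

Row 2 of $U_2$ and row $m$ of $U_{m-1}$ are supported on states 1 and 3. Because there are no chords, their entries there are
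$$(P_{21},\ P_{23})\qquad\text{and}\qquad\big(d\,P_{m1}P_{11}^{m-3},\ \ P_{m,m-1}\cdots P_{43}P_{33}\big),$$
where $P_{11}^{m-3}$ is a power of the entry $P_{11}$. The corresponding columns of $V_2$ and $V_{m-1}$ are given by the same expressions with $P$ transposed. On states 1 and 3, $P$ is diagonal. The principal minor of $\Xi$ on $(2,2)$ and $(m-1,m)$ therefore equals $P_{11}P_{33}$ times
$$\big(d\,P_{23}P_{m1}P_{11}^{m-3}-P_{21}P_{43}\cdots P_{m,m-1}P_{33}\big)\big(d\,P_{32}P_{1m}P_{11}^{m-3}-P_{12}P_{34}\cdots P_{m-1,m}P_{33}\big).$$
Applying (10) and cancelling $P_{11}^{m-3}P_{33}$ contradicts (9).

**Case 2: $m=3$.** Let $r$ be the rank of $P$. All cycles of a rank-one matrix are balanced, so $r\in\{2,3\}$. Fix $j\in\{1,2\}$, fix $D_1$ if $j=2$, and fix a list $X$ of $r-1$ indices whose first coordinates are at most $j$.

*Claim. For all states $a$ and $b$, the minor of $\Xi$ with rows $X,(j,a)$ and columns $X,(j,b)$ is nonnegative.*

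A rank factorization of $P$ writes $\Xi$ as a product with inner dimension $r$. So this minor equals $\xi_a\psi_b$, where $\xi_a$ is a determinant of rows of the first factor and $\psi_b$ is a determinant of columns of the second. By hypothesis, $\xi_a\psi_a\ge0$ for every $a$.

Suppose that $\xi_a\psi_b<0$, so that $a\neq b$. Negating both $\xi$ and $\psi$ if necessary, we have $\xi_a<0<\psi_b$, and hence $\psi_a\le0\le\xi_b$. Let $D_j$ put weight one on $a$, weight $d$ on $b$, and weight zero on the third state $i$. By the recursions for $U$ and $V$, the principal minor on $X,(j+1,c)$ is
$$\big(d\,P_{cb}\,\xi_b-P_{ca}|\xi_a|\big)\big(d\,P_{bc}\,\psi_b-P_{ac}|\psi_a|\big).$$
Let $\varrho=\xi_b|\psi_a|/(|\xi_a|\psi_b)$. Then (10) gives $P_{bc}P_{ca}=\varrho P_{ac}P_{cb}$ for every $c$. Taking $c=a$ gives $P_{ba}=\varrho P_{ab}$. Taking $c=i$ then gives
$$P_{ab}P_{bi}P_{ia}=\varrho P_{ab}P_{ai}P_{ib}=P_{ba}P_{ai}P_{ib}.$$
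This contradicts (9) and proves the Claim.

Let $\hat P$ be the adjugate of $P$. For distinct $a,b,i$, we have $\hat P_{ab}=P_{ai}P_{ib}-P_{ab}P_{ii}$.

*Rank two.* The Claim with $j=1$ and $X=((1,i))$ shows that all off-diagonal entries of $\hat P$ are nonpositive. Write $\hat P=\sigma\tau^\top$, where $\sigma$ and $\tau$ are nonzero, $P\sigma=0$, and $\tau^\top P=0$. Since $P$ is nonnegative with a positive diagonal, each of $\sigma$ and $\tau$ has entries of both signs.

Say $\sigma_a>0>\sigma_b$. Then $\sigma_a\tau_i\le0$ and $\sigma_b\tau_i\le0$ force $\tau_i=0$. So $\tau_a\tau_b<0$, which in the same way forces $\sigma_i=0$. Thus column $b$ of $P$ is some $\alpha$ times column $a$, and row $b$ is some $\gamma$ times row $a$. Both sides of (9) then equal $\alpha\gamma P_{aa}P_{ai}P_{ia}$, a contradiction.

*Rank three.* Here $\det P>0$. Apply the Claim with $j=2$, $D_1=I$, and $X=((1,i),(2,i))$, for distinct $a,b,i$. The minor in the Claim equals $-\hat P_{ai}\hat P_{ib}\det P$, so $\hat P_{ai}\hat P_{ib}\le0$. Multiplying these inequalities around the triangle, in each direction, gives
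$$\hat P_{12}\hat P_{23}\hat P_{31}=\hat P_{21}\hat P_{32}\hat P_{13}=0 .$$
Let $\mathcal D(P)$ be the left-hand side of (9) minus its right-hand side. Direct expansion shows that $\mathcal D(P)=\hat P_{13}P_{31}-\hat P_{31}P_{13}$ for every $3\times3$ matrix. The adjugate of $\hat P$ is $(\det P)P$, so applying this identity to $\hat P$ gives
$$0=\mathcal D(\hat P)=-(\det P)\,\mathcal D(P).$$
This again contradicts (9). Every cycle is therefore balanced. ∎
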